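\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uW}{\underline{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Choosing visit times and visit orders in M/G/$\infty$ polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a polling system in which an unlimited group of servers moves between $N$ queues with Poisson arrivals and general service times. An interrupted service is resampled at the next visit. We minimise the mean sojourn time over all timetables, that is, over all ways of choosing the order and the durations of the visits without observing the queues. We assume that switch-over times are deterministic and that no queue receives more than a fixed fraction $1-\alpha$ of the traffic. When the servers travel via a central point, we give, for all fixed $\alpha$ and $\varepsilon$, a polynomial-time algorithm that constructs a random timetable within a factor $1+\varepsilon$ of the optimum. Such a timetable must in general vary the visit time at a queue: in an example with three queues, constant visit times lose more than $20\%$. When travel times from an arbitrary metric are added, we obtain a factor that depends only on $\alpha$. For a fixed system whose arrival rates grow proportionally, both guarantees hold asymptotically against all dynamic policies.
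\end{abstract}

\section{Introduction}
In a polling system several queues share one service facility, which attends to them one at a time and loses time whenever it moves; see Takagi~\cite{takagi} and Borst and Boxma~\cite{bb}. The operator has to decide which queue is visited next and for how long. At a junction with fixed-time traffic lights, both decisions are made in advance. We call such a plan a \emph{timetable}.

Vlasiou and Yechiali~\cite{vy} proposed a model for this situation in which all customers at the visited queue are served in parallel. They analysed cyclic visits of independent random durations, and found numerically that the mean sojourn time has an interior minimum as a function of a mean visit time. They also observed that it is the same for all cyclic orders, and went on to optimise the throughput per cycle. The minimisation of the mean sojourn time remained open.

We take up this problem for any number of queues and any service-time distributions. A timetable need not be cyclic or periodic, and each visit may have its own duration. We make two restrictions: switch-over times are deterministic, and each queue receives at most a fraction $1-\alpha$ of the traffic, for a fixed $\alpha>0$. Our main result is a \emph{polynomial-time approximation scheme} for the system with a central point that was introduced in~\cite{vy}. The degree of the polynomial grows very quickly with the accuracy, so this is a result about what can be computed in principle. We also give a simple index rule that is optimal up to a factor depending only on $\alpha$, and we attain such a factor for arbitrary metric travel times as well.

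For single-server systems, heuristics for designing visit tables were developed by Boxma, Levy and Weststrate~\cite{blw} and Borst et al.~\cite{bbhh}. Hu, Dong and Perry~\cite{hdp} found asymptotically optimal service rules for a prescribed table and large switch-over times. The closest work to ours concerns data broadcast, where each transmission has a prescribed length and serves everyone who is waiting for it. Ammar and Wong~\cite{aw} derived a square-root rule for the transmission frequencies. Kenyon, Schabanel and Young~\cite{ksy} gave an approximation scheme for equal lengths. For unequal lengths, Kenyon and Schabanel~\cite{ks} proved strong NP-hardness and gave a $3$-approximation. Transmissions that may fail are treated, for two sources, in~\cite{lua}, and an approximation scheme for the related pinwheel problem appears in~\cite{km}.

In our model, the length of a visit and its chance of serving a customer are themselves under control. For a single job that can be restarted, Luby, Sinclair and Zuckerman~\cite{lsz} showed that one fixed cut-off time is optimal. We show that this fails in a polling system. A rarely used queue may take up nearly all of the servers' time and need visits of very different lengths. Hence one cannot reach the optimum by choosing a visit time for each queue and then solving a broadcast problem. Instead we use a recursion over an unbounded number of time scales, in which the slower queues tell the faster ones how much room to leave. From~\cite{ksy} we borrow the ideas of cutting a good schedule into blocks, reserving places for rare items, and serving a negligible group of items by occasional insertions. The time scales are separated by the shifting method of Hochbaum and Maass~\cite{hm}.

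Section~\ref{s:model} sets up the model. Section~\ref{s:index} contains the index rule and the example on constant visit times. The approximation scheme is developed in Section~\ref{s:ptas}. Section~\ref{s:metric} deals with general switch-over times, and Section~\ref{s:dynamic} compares timetables with dynamic policies under heavy load.

\section{Model description and notation}\label{s:model}
There are $N\ge2$ queues. Customers reach queue $i$ in a Poisson stream of rate $\lambda_i>0$, and we put $a_i=\lambda_i/\sum_k\lambda_k$. During a visit to queue $i$, every customer there is in service. Service times at that queue have distribution function $F_i$, and a customer who is interrupted by the end of a visit draws a new service time at the next one. All arrival streams and service times are independent. Throughout, we assume that
\begin{equation}\label{eq:alpha}
\max_i a_i\le 1-\alpha\qquad\text{for a fixed }\alpha\in(0,1/2].
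\end{equation}

Until Section~\ref{s:metric} the servers operate from a central point. They need a deterministic time $E_i$ to reach queue $i$ and a deterministic time $R_i$ to return, where $d_i=E_i+R_i>0$. A \emph{slot} of queue $i$ consists of the outward trip, a visit of length $v\ge0$, and the return trip. Its length is $\ell=d_i+v$ and its \emph{success probability} is $F_i(v)$. A timetable $\T$ is a sequence of non-overlapping slots, possibly with idle time between them. It may be random, but is independent of the arrivals and service times.

Let $S_i(s)$ be the sojourn time of a customer who joins queue $i$ at time $s$. The mean sojourn time and its optimal value are
\[
W(\T)=\limsup_{T\to\infty}\frac1T\int_0^T\sum_i a_i\,\e[S_i(s)]\d s,\qquad W^*=\inf_\T W(\T).
\]

The input of our algorithms consists of the rational numbers $a_i,E_i,R_i$ and rational numbers $v_i^0$ with $F_i(v_i^0)\ge1/2$, all written in binary. The functions $F_i$ are accessed by evaluation at rational points. Each evaluation counts as one step, as does arithmetic on the values returned. The output is a description of a random timetable from which the slots can be generated in order, with polynomial work per slot or idle period.

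The accuracy $\varepsilon\le1/4$ is the reciprocal of a power of two and is small in terms of $\alpha$. Constants in $O(\cdot)$ depend only on $\alpha$.

\subsection*{Law of motion}
Let $[x_k,y_k]$ be the visits to queue $i$. We attach to the $k$th visit one independent draw $B_k$ from $F_i$, and let every customer use this draw during that visit. The law of each individual sojourn time is unchanged by this. A customer arriving at time $s$ then leaves at
\begin{equation}\label{eq:lom}
D_i(s)=s+S_i(s)=\min\{\max(s,x_k)+B_k:\ \max(s,x_k)+B_k\le y_k\},
\end{equation}
and $D_i$ is non-decreasing. A slot is \emph{successful} if $B_k\le y_k-x_k$.

The \emph{truncated cost} of the window $[0,T]$ is $c(T)=\sum_ia_ic_i(T)$, where
\begin{equation}\label{eq:pairs}
c_i(T)=\int_0^T\e[\min(S_i(s),T-s)]\d s=\iint_{0\le s\le t\le T}\p[D_i(s)>t]\d s\d t .
\end{equation}
Let $\uW=\liminf_{T\to\infty}\inf_\T c(T)/T$, where slots may extend beyond either end of the window. Then $\uW\le W^*$, and $W^*$ is finite because we may visit the queues cyclically with visit times $v_i^0$. All our guarantees will be proved relative to $\uW$.

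The \emph{menu} of queue $i$ consists of its slots of lengths $d_i(1+\varepsilon)^n$, $n=0,1,\dots$. We write $W^\circ=(1+\varepsilon)^2\uW$.

\begin{lemma}\label{l:ref}
Along some sequence $T\to\infty$ there are deterministic timetables, consisting of menu slots inside $[0,T]$, such that
\begin{equation}\label{eq:block}
c(T)\le(W^\circ+o(1))T\qquad\text{and}\qquad\sum_{\mathrm{slots}}\ell^2\le\frac2\alpha\,c(T).
\end{equation}
\end{lemma}
We call these \emph{reference timetables}.
\begin{proof}
A customer who arrives during a slot of another queue cannot leave before it ends. By \eqref{eq:alpha}, a slot that covers a length $y$ of the window therefore contributes at least $\alpha y^2/2$ to $c(T)$. This gives the second inequality.

Take windows with $c(T)\le(\uW+o(1))T$. By the same bound, the slots that cross the ends of a window cover a length $o(T)$ of it, so we may shrink the window to exclude them. Now lengthen each visit until its slot is in the menu, and postpone the later slots accordingly. Let $\Phi$ map old time to new time, affinely on each slot and each gap. Its slope lies in $[1,1+\varepsilon]$, and each new visit contains the image of the old one. By \eqref{eq:lom}, a customer arriving at $\Phi(s)$ now leaves by time $\Phi(D_i(s))$. Thus the truncated cost grows by a factor of at most $(1+\varepsilon)^2$, while the window does not become shorter.
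\end{proof}

\begin{lemma}\label{l:count}
In a reference timetable, suppose that each slot of queue $i$ lies in one of a family of non-overlapping subintervals of $[0,T]$, of lengths $t_1,t_2,\dots$. Let $\nu_i$ be the expected number of these intervals that contain a successful slot of queue $i$. Then
\[
T^2\le(2\nu_i+1)\Bigl(2c_i(T)+\sum_kt_k^2\Bigr).
\]
\end{lemma}
\begin{proof}
If $n$ intervals contain a successful slot, they leave $n+1$ gaps in which nobody departs from queue $i$. The expected sum of the squared gap lengths is therefore at most $2c_i(T)$. The lengths of these $n$ intervals and $n+1$ gaps add up to $T$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{An index rule for the visit times}\label{s:index}
\subsection{Inserting visits at random}
For each queue $i$, fix one slot, of length $\ell_i$ and success probability $p_i>0$, and a number $\sigma_i>0$. Let $\T$ be a timetable made of i.i.d.\ cycles of bounded length. Write $[s^-,s^+]$ for the slot of $\T$ that covers time $s$, with $s^-=s^+=s$ if the servers are idle.

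On the time axis of $\T$ we generate independent Poisson streams of \emph{requests}, with rate $f_i=1/(\sigma_ip_i)$ for queue $i$. For a request at time $r$, the fixed slot of its queue is inserted at $r^-$ and everything after it is postponed. Slots inserted at the same place keep the order of their requests. Call the result $\T^+$, and put
\[
\rho=\sum_if_i\ell_i,\qquad\beta=\sum_if_i\ell_i^2 .
\]
We compare $\T^+$ with the original timetable serving \emph{impatient} customers. An impatient customer who joins queue $i$ at time $s$ starts an exponential clock of mean $\sigma_i$ at time $s^+$, and leaves when it rings if he is still present. Let $\widehat W_i$ be the mean sojourn time of such customers under $\T$, and let $\widehat W=\sum_ia_i\widehat W_i$.

\begin{lemma}\label{l:insert}
$W(\T^+)\le(1+6\rho/\alpha)\widehat W+\beta/2$.
\end{lemma}
\begin{proof}
All averages are long-run averages per unit time of $\T$. Let $b$ be the average of $s^+-s^-$, which is also the sum of the squared slot lengths per unit time. As no clock starts before $s^+$, the argument for \eqref{eq:block} gives $b\le2\widehat W/\alpha$.

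Fix a queue $i$. For an arrival at time $s$, let $D$ be the departure time \eqref{eq:lom} in $\T$ and let $e$ be the end of the slot in which it occurs. Let $r$ be the first request of queue $i$ after $s^+$ whose slot is successful. Then $r-s^+$ is exponential with mean $\sigma_i$, so $\widehat S=\min(D,r)-s$ is the impatient sojourn time. In $\T^+$ this customer stays at most $\widehat S$ plus the total length of the slots requested in $(s^+,\min(e,r)]$. By Wald's identity the latter has mean
\[
\rho\,\e[\min(e,r)-s^+]\le\rho\,\e\bigl[\widehat S+(e-D)\mathbf 1_{\{D<r\}}\bigr].
\]
Consider a slot of $\T$ of length $\ell$. Let $g$ be the measure of the set of earlier arrival times for which $D<r$ and $D$ falls in this slot. These times contribute at least $g^2/2$ to $\int\widehat S\d s$. The slot contributes at most $\ell(g+\ell)\le g^2/2+3\ell^2/2$ to $\int(e-D)\mathbf 1_{\{D<r\}}\d s$. Hence customers who arrive outside the inserted slots have mean sojourn time at most
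\[
U=(1+2\rho)\widehat W_i+\tfrac32\rho b .
\]

Next take a customer who arrives during the slot inserted for a request at time $s$. By monotonicity he leaves no later than a customer who arrives at the instant $s$ of $\T$. Before that instant he waits for the rest of the inserted slot, for the slots requested in $(s,s^+]$, and for a time $s-s^-$. The requests after $s$ are still Poisson, so these customers contribute at most $\beta/2+\rho(\rho b+b+U)$. Adding $U$ and dividing by the time dilation $1+\rho$, we find that the mean sojourn time at queue $i$ is at most $U+\rho b+\beta/2$. Averaging over $i$ and using $b\le 2\widehat W/\alpha$ proves the lemma.
\end{proof}

\subsection{The rule}
For $x>0$ define the index
\begin{equation}\label{eq:index}
\kappa_i(x)=\min_\ell\frac{x\ell+\ell^2}{F_i(\ell-d_i)},
\end{equation}
where $\ell$ runs through the menu of queue $i$. The function $\kappa_i(x)/x^2$ is continuous and decreases strictly from $\infty$ to $0$. Hence there is a unique $\theta>0$ with
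\[
\sum_i\sqrt{a_i\kappa_i(\theta)}=4\theta/\alpha .
\]
From now on $\kappa_i=\kappa_i(\theta)$, and the fixed slot of queue $i$ is one that attains this minimum.

\begin{theorem}\label{t:index}
Consider the system with a central point, under \eqref{eq:alpha}. Then $\theta\le W^\circ$. Moreover, inserting the fixed slots into the permanently idle timetable, with $\sigma_i=\sqrt{\kappa_i/a_i}$, gives a mean sojourn time $O(\theta)$. This timetable is therefore optimal up to a factor that depends only on $\alpha$.
\end{theorem}
\begin{proof}
For the idle timetable, $\widehat W=\sum_ia_i\sigma_i=4\theta/\alpha$. Also $\theta\rho+\beta=\sum_i\kappa_i/\sigma_i=4\theta/\alpha$. The upper bound thus follows from Lemma~\ref{l:insert}.

Let $x>W^\circ$. In a reference timetable, let $u_i$ and $b_i$ be the sums of the lengths and of the squared lengths of the slots of queue $i$. Apply Lemma~\ref{l:count} with these slots as the intervals. Since $\kappa_i(x)\nu_i\le xu_i+b_i$, we get
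\[
T\sqrt{a_i\kappa_i(x)}\le\sqrt{a_i(2c_i(T)+b_i)}\ \sqrt{2xu_i+2b_i+\kappa_i(x)} .
\]
Sum over $i$, use the Cauchy--Schwarz inequality and \eqref{eq:block}, and let $T\to\infty$. This gives
\[
\sum_i\sqrt{a_i\kappa_i(x)}\le x\sqrt{(2+2/\alpha)(2+4/\alpha)}\le4x/\alpha,
\]
and so $\theta\le x$.
\end{proof}

In \eqref{eq:index}, the term $x\ell$ is the price of the servers' time, and $\ell^2$ accounts for the customers who are held up elsewhere. The ratio of length to success probability is familiar from restart problems~\cite{lsz}, and the visit rates have the square-root form of~\cite{aw,blw}.

\subsection{A special case}\label{ss:example}
The index rule uses one visit time per queue. No rule of this kind can be nearly optimal in general.

\begin{proposition}
There is a system of three queues, satisfying \eqref{eq:alpha} with $\alpha=1/2$, in which every timetable with a constant visit time at the third queue has mean sojourn time greater than $1.2\,W^*$.
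\end{proposition}
\begin{proof}
Let $n$ be large. Queues 1 and 2 have zero service times, $d_1=d_2=n^{-2}$ and $a_1=a_2=(1-n^{-2})/2$. Queue 3 has $a_3=n^{-2}$ and $d_3=1/n$. Its service time is $0$ with probability $n^{-3}$ and is $n$ otherwise.

Suppose that all visits to queue 3 have length $v$. If $v<n$, a customer needs $n^3$ visits on average, and these are at least $1/n$ apart. Hence $W\ge1-n^{-3}$. If $v\ge n$, let $\ell=v+d_3$ and suppose that $k$ slots of queue 3 lie in $[0,T]$. Counting the cost of these slots for queues 1 and 2, and of the gaps between them for queue 3, gives
\[
c(T)\ge(1-n^{-2})\frac{k\ell^2}2+\frac{\max(T-(k+2)\ell,0)^2}{2n^2(k+1)} .
\]
Either $c(T)\ge T$ or $k\ell\le3T/n$. In the latter case, the inequality of arithmetic and geometric means shows that $c(T)\ge(1-O(1/n))T$ for large $T$. So $W\ge1-O(1/n)$ for every $v$.

Now repeat the following cycle: $2n^3$ rounds of zero-length visits to the three queues, and then a visit of length $n$ to queue 3. The cycle length is asymptotic to $2n^2$. Queues 1 and 2 contribute $1/4+o(1)$, owing to the long visit. A customer who joins queue 3 a time $xn^2$ before the long visit stays for a mean time $(1-e^{-x}+o(1))n^2$. As $n\to\infty$, the mean sojourn time therefore tends to
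\[
\frac14+\frac12\int_0^2(1-e^{-x})\d x=\frac34+\frac{e^{-2}}2<\frac56 .\qedhere
\]
\end{proof}

\section{Joint control of visit times and visit order}\label{s:ptas}
This section is concerned with our main result.

\begin{theorem}\label{t:ptas}
Fix $\alpha$ and $\varepsilon$. For the system with a central point, deterministic switch-over times and arbitrary service-time distributions, under \eqref{eq:alpha}, one can compute in polynomial time a random timetable $\T$ with
\[
W(\T)\le(1+\varepsilon)\uW\le(1+\varepsilon)W^*.
\]
\end{theorem}

It suffices to obtain the factor $1+O(\varepsilon)$. The plan is as follows. Lemma~\ref{l:insert} allows us to work with impatient customers, so that each queue forgets its past on a known time scale. We group the queues into levels by this scale. The fastest level is planned explicitly in blocks, which leave some places open. Each slower level only specifies how many places of each kind it needs in each part of its own blocks. We then show that the value of the resulting recursion is at most $W^\circ+O(\varepsilon\theta)$, and that a timetable nearly attains this value.

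\subsection{Time scales}
Choose the unit of time so that $\theta=1$, and put $\sigma_i=\varepsilon^{-1}\sqrt{\kappa_i/a_i}$. By Theorem~\ref{t:index},
\begin{equation}\label{eq:net}
1\le W^\circ=O(1),\qquad A:=\sum_ia_i\sigma_i=O(1/\varepsilon),\qquad\rho+\beta=O(\varepsilon).
\end{equation}
Only these orders of magnitude are used below, so it is enough to compute $\theta$ and the $\sigma_i$ within a factor of two.

Let $K_1=\varepsilon^{-2}$ and $K_{n+1}=K_n^{36}$. For one of the first $\varepsilon^{-2}$ intervals $(K_n,K_{n+1}]$, the queues with $\sigma_i$ in that interval contribute at most $\varepsilon^2A$ to $A$. Let $K$ be its left endpoint and $G=K^{35}$. Divide $(K,\infty)$ into the \emph{bands} $(KG^{n-1},KG^n]$, $n\ge1$. For some residue class of $n$ modulo $\varepsilon^{-2}$, the corresponding bands also contribute at most $\varepsilon^2A$. Queues in these bands or in the first band are called \emph{neglected}. They will be served by the insertions alone. We have
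\begin{equation}\label{eq:small}
\sum_{i\text{ neglected}}a_i\sigma_i=O(\varepsilon),\qquad\sum_{i:\,\sigma_i>K}a_i\le A/K=O(\varepsilon).
\end{equation}

The queues with $\sigma_i\le K$ form \emph{level 1}, and we put $L=L_1=K^3$. The remaining bands form runs of fewer than $\varepsilon^{-2}$ consecutive bands. Those runs that contain a queue are, in increasing order, the \emph{levels} $2,\dots,J$. If level $j$ is the run $(x,y]$, put $C_j=x/K$ and $L_j=Ky$. These numbers are powers of $K$. For every queue $i$ of level $j\ge2$,
\begin{equation}\label{eq:scales}
KC_j\le\sigma_i\le L_j/K,\qquad C_j\ge K^{32}L_{j-1},\qquad M_j:=L_j/C_j\le M:=K^2G^{1/\varepsilon^2}.
\end{equation}
The numbers $K$ and $M$ are bounded in terms of $\varepsilon$, whereas $J$ may be of order $N$.

\subsection{Bundles}
A slot is \emph{short} if $\ell\le K^{-2}$, \emph{long} if $\ell>K^2$, and \emph{medium} otherwise. The \emph{class} of a medium slot is its length rounded up to a multiple of $K^{-3}$. We introduce $m\le K^5$ resources: one for each class, one called \emph{pool time}, and one called \emph{gates}. A medium slot demands one unit of its class, a short slot demands $\ell$ units of pool time, and a long slot demands one gate. A long slot also carries a \emph{charge} $\ell^2/2$. Inequalities between resource vectors, and additions of scalars to them, are meant coordinatewise.

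A \emph{bundle} is a finite multiset of menu slots of one queue. Its demand and charge are the sums over its slots, and its \emph{failure probability} is the probability that none of them is successful. Put $\xi=1/(KM^2)$.

\begin{lemma}\label{l:bundle}
There is an integer $n_0$, bounded in terms of $\varepsilon$, with the following property. Every bundle can be replaced by one that has at most $n_0$ distinct slots, each with a multiplicity of at most $n_0$ significant binary digits. The demand and the charge do not increase, no new kind of slot is used, and the failure probability increases by at most $\xi$.
\end{lemma}
We call bundles of this form \emph{standard}.
\begin{proof}
Let $\delta=\xi/(4(m+2))$. If at least $\lceil\delta^{-2}\rceil$ slots have success probability $p\ge\delta$, keep that many of them and nothing else. The failure probability is then at most $\delta$.

Otherwise keep all such slots. To each remaining slot assign the vector in $\mathbb R^{m+2}$ formed by its demand, its charge and $-\log(1-p)\le2\delta$. By Carath\'eodory's theorem for cones, the sum of these vectors is a non-negative combination of at most $m+2$ of them. Round each coefficient $x$ down to a non-negative integer of at least $(1-\delta)x-1$ with a bounded number of significant digits. If the last coordinate of the sum was $z$, it is now at least $(1-\delta)z-\xi/2$. Since $e^{-(1-\delta)z}\le e^{-z}+\delta$, the failure probability rises by at most $\delta+\xi/2\le\xi$.
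\end{proof}

\subsection{Base blocks}
A \emph{base block}, or block of level 1, is a sequence of \emph{bins} of total length $t\le L$, followed by idle time $L-t$ and one gate. The gate takes no time unless a long slot is put into it. Bin lengths are positive multiples of $K^{-3}$, and there are four kinds of bins.
\begin{itemize}
\item A \emph{reserved bin} holds, at its start, a specified medium menu slot of a level-1 queue. Its length is the class of that slot.
\item An \emph{open bin} has the length of some class, and supplies one unit of that class.
\item A \emph{reserved pool} holds a standard bundle of short slots for each level-1 queue. The total lengths of these bundles, each rounded up to a multiple of $K^{-3}/N$, must together fit into it.
\item An \emph{open pool} of length $y+K^{-2}$ supplies $y>0$ units of pool time.
\end{itemize}
A base block supplies at most $K^5$ units of each resource. Its \emph{cost} is $A(L-t)$ plus the truncated cost of the level-1 queues on $[0,t]$. In this truncated cost, a reserved pool is available only to customers who are present at its start, and those who succeed in it leave at its end. This convention can only overestimate sojourn times, and it makes the cost of a queue independent of the bundles of the other queues.

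\begin{lemma}\label{l:base}
Consider a stretch of time of length $t\le L-4K^2$, filled with idle time and with short and medium menu slots of queues that are not neglected. Let $c$ be its truncated cost for the level-1 queues. Then there is a base block whose supply covers the demand of the slots of levels $2,\dots,J$ in the stretch, and whose cost is at most
\[
(1+O(1/K))\,c+A(L-t)+O(L/K).
\]
\end{lemma}
\begin{proof}
Divide the idle time into short dummy slots. Working from the left, group the slots into \emph{segments}, closing a segment as soon as its length reaches $1/K$. Complete the last segment with idle time; this adds at most $L/K$ to $c$. A segment contains at most $K$ medium slots, and its short slots lie within $2/K$ of its start.

Replace each segment by a reserved pool, an open pool, and one bin for each medium slot, with these bins in their original order. A bin is reserved if its slot belongs to level 1 and is open otherwise. The reserved pool takes the short slots of level 1 and the dummy slots. Its length is their total length, rounded up to a multiple of $K^{-3}$, plus $K^{-3}$. The open pool supplies the total length of the other short slots, rounded up, and is omitted if there are none. Each segment grows by at most $3K^{-2}$. The new total length therefore lies between $t$ and $(1+3/K)(t+1/K)\le L$.

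Let $\Phi$ map old time to new time, affinely on each segment. Its slope lies in $[1,1+3/K]$. Suppose that a level-1 customer who arrived at $s$ left at time $D$ within the stretch. We claim that, with the same draws, one who arrives at $\Phi(s)-3/K$ now leaves by $\Phi(D)+3/K$.

If the old departure was in a short slot, then the new customer is present at the start of the corresponding pool, and the pool ends within $3/K$ of the start of the segment. If it was in a medium slot with visit $[x,y]$ and draw $B$, then the new visit $[x',y']$ has the same length, and its endpoints are within $3/K$ of $\Phi(x)$ and $\Phi(y)$. Thus $y'-(\Phi(s)-3/K)\ge y-s\ge B$. So the new customer succeeds, and he does so by time $\Phi(\max(s,x))+3/K+B\le\Phi(D)+3/K$. This proves the claim.

Integrating over $s$ bounds the new truncated cost by $(1+3/K)^2c+O(L/K)$. Finally, make the bundles in the at most $K^4$ reserved pools standard. This adds at most $K^4\xi L^2\le1$.
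\end{proof}

\subsection{Recursive relation for the cost}
Put $\zeta=K^{-7}$ and $h=\zeta/(4N)$. A \emph{target} is a vector in $[0,K^5]^m$ whose coordinates are multiples of $h$. It represents an amount of resources per base block. The \emph{surplus} of a base block is its supply minus $\zeta/2$.

For $j\ge2$, a \emph{block of level $j$} has length $L_j$ and consists of $M_j$ \emph{cells} of length $C_j$. For each cell $k$ it specifies a target $\br_k$ and, for each queue of level $j$, a standard bundle of slots of length at most $L_j$. The \emph{load} of a bundle is its demand times $L/C_j$, rounded up to multiples of $h$. We require that the total load $\bu_k$ of cell $k$ satisfy $\bu_k\le\br_k$. The surplus of the block is $M_j^{-1}\sum_k(\br_k-\bu_k)$.

Let $q_{ik}$ be the failure probability of the bundle of queue $i$ in cell $k$, let $z_i=e^{-C_j/\sigma_i}$, and put
\begin{equation}\label{eq:H}
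H_i=C_j^2\sum_{1\le k<k'\le M_j}\ \prod_{k<l<k'}z_iq_{il}.
\end{equation}
The cost of the block is the sum of its charges plus $\sum a_iH_i$, taken over the queues of level $j$. For a target $\br$, define
\begin{equation}\label{eq:rec}
g_j(\br)=\min\Bigl\{\e\Bigl[\frac{\text{cost}}{L_j}+\frac1{M_j}\sum_{k=1}^{M_j}g_{j-1}(\br_k)\Bigr]:\ \e[\text{surplus}]\ge\br\Bigr\}.
\end{equation}
The minimum is over probability distributions on the blocks of level $j$, and is infinite if none is feasible. For $j=1$ the second term is absent.

\begin{lemma}\label{l:lower}
$g_J(\mathbf 0)\le W^\circ+O(\varepsilon)$.
\end{lemma}
\begin{proof}
We turn a reference timetable with large $T$ into blocks of all levels, bound their total cost, and then choose the targets.

\emph{Base blocks.} Treat the short and medium slots of neglected queues as idle time. Cut the time outside the long slots into stretches. A stretch is closed at each long slot, even if it is empty, and also at the first opportunity after its length reaches $L-5K^2$. Replace each stretch by the base block of Lemma~\ref{l:base}. To this block we \emph{attach} the slots of levels $2,\dots,J$ in the stretch, together with the long slot that closes it, if there is one and it belongs to such a level. The supply of the block covers the attached demand.

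After every $K^7-m$ blocks, add $m$ spare blocks, one for each resource. A spare block has at most one bin, of length at most $K^2$, and supplies one unit of its resource. Each \emph{group} of $K^7$ blocks formed in this way has a supply that exceeds the attached demand by at least $\zeta$ per block. Continue with empty and spare blocks until the total length $T'$ is a multiple of $L_J$ and of $K^7L$.

By \eqref{eq:block}, there are $O(T/K^4)$ long slots, of total length $O(T/K^2)$. If $T''$ is the total length of the stretches, it follows that
\begin{equation}\label{eq:pad}
(1-O(1/K))T\le T''\le T'\le(1+O(1/K))T .
\end{equation}
There are at most $T'/K^5$ spare blocks, each with truncated cost at most $K^4$. So the total cost of the base blocks is at most $1+O(1/K)$ times the level-1 truncated cost of the stretches, plus $O(T/K)+A(T'-T'')=O(\varepsilon T)$.

\emph{Higher levels.} For each $j\ge2$, divide the sequence of base blocks into blocks of length $L_j$ and cells of length $C_j$. In each cell, first give each level-$j$ queue the bundle of its attached slots. Let $t_k\le C_j$ be the total length of the stretches from which cell $k$ was made.

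Consider the pairs $(s,t)$ in \eqref{eq:pairs} for which both times lie in stretches belonging to one block of level $j$. They contribute to $c_i(T)$ at least
\[
H_i'=\sum_{k<k'}t_kt_{k'}\prod_{k\le l\le k'}q_{il}.
\]
In \eqref{eq:H}, the terms with $k'-k\le2$ add up to at most $2C_jL_j$. In the other terms we replace $(k,k')$ by $(k+1,k'-1)$ and use
\[
C_j^2-t_kt_{k'}\le C_j(C_j-t_k)+C_j(C_j-t_{k'}),\qquad\sum_{n\ge1}z_i^n\le\sigma_i/C_j .
\]
This gives $H_i\le H_i'+2C_jL_j+2\sigma_i\sum_k(C_j-t_k)$.

Now delete all slots longer than $L_j$. As $H_i\le L_j^2/2$ always holds, the charge saved exceeds any increase in $a_iH_i$. Then make the bundles standard, which raises $H_i$ by at most $\xi M_jL_j^2\le\sigma_iL_j/K$. By \eqref{eq:scales} and \eqref{eq:pad}, all errors for queue $i$ add up to $O(\sigma_iT/K)$. Their weighted sum over the queues of all levels is $O(AT/K)=O(\varepsilon T)$.

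Finally, the pairs $(s,t)$ inside a long slot of queue $i$ contribute at least $(1-a_i)\ell^2/2$ to $c(T)$. By \eqref{eq:block} and \eqref{eq:small}, the charges exceed these contributions by $O(\varepsilon T)$ in total. No part of \eqref{eq:pairs} has been used twice. Hence the blocks of all levels together cost at most $(W^\circ+O(\varepsilon))T'$.

\emph{Targets.} Let $N_j$ be the number of queues of level $j$. Put $\eta_1=\zeta/2$ and $\eta_j=\eta_{j-1}-(N_j+1)h$; then all $\eta_j\ge0$. Let $I$ be a union of blocks of level $j$, or a union of groups if $j=1$. Let $\bw_j(I)$ be the originally attached demand of the levels above $j$ in $I$, per base block. Let $\Gamma_j(I)$ be the cost per unit length of the blocks of levels $1,\dots,j$ in $I$. We claim that
\begin{equation}\label{eq:ind}
g_j(\br)\le\Gamma_j(I)\qquad\text{for every target }\br\le\bw_j(I)+\eta_j .
\end{equation}
For $j=1$, use the uniform distribution on the base blocks of $I$. For $j\ge2$, give each cell $k$ of $I$ the target $\br_k$ obtained by rounding $\bw_{j-1}(k)+\eta_{j-1}$ down to multiples of $h$. It is at most the mean supply in that cell, and so at most $K^5$. We have $\br_k-\bu_k\ge\bw_j(k)+\eta_j\ge0$, and $g_{j-1}(\br_k)\le\Gamma_{j-1}(k)$ by induction. The uniform distribution on the level-$j$ blocks of $I$ now proves \eqref{eq:ind}. Take $j=J$, $\br=\mathbf 0$, and let $I$ be the whole sequence.
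\end{proof}

\subsection{The timetable}
Draw an i.i.d.\ sequence of blocks of level $J$ from the distribution that attains $g_J(\mathbf 0)$. Fill each cell of level $j$ with independent blocks of level $j-1$, drawn from the distribution that attains $g_{j-1}$ at the target of that cell. Continuing downwards, we arrive at a sequence of base blocks.

The bundles of a cell become \emph{pending} at its start, and what is left of them is discarded at its end. Each open bin and each gate is given to a suitable pending slot of the lowest possible level. An open pool that supplies $y$ starts pending short slots, again lowest level first, as long as less than $y$ time has elapsed in it. The last of these fits in the extra length $K^{-2}$. Unused room in a bin is idle. This defines a timetable $\T$ made of i.i.d.\ cycles of bounded length.

\begin{lemma}\label{l:complete}
Let $j\ge2$. Given all blocks of levels $j$ and higher, the bundles of any particular cell of level $j$ are executed in full with probability at least $1-1/K$.
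\end{lemma}
\begin{proof}
Let the cell have target $\br$ and load $\bu$, and let $n=C_j/L$. For $k<j$, let $Y_k$ be $L_k/L$ times the sum of the surpluses of the level-$k$ blocks inside the cell. Put $Y_j=n(\br-\bu)\ge0$. For $2\le k\le j$, let $Q_k$ be $C_k/L$ times the sum of the loads of the level-$k$ cells inside it. Then $Q_k$ bounds the demand of level $k$.

By the constraint in \eqref{eq:rec}, the conditional mean of $Y_k$ given the higher levels is at least $Y_{k+1}+Q_{k+1}$. Let $X_k$ be the deviation of $Y_k$ from this conditional mean. The total supply in the cell is then
\[
Y_1+n\zeta/2\ \ge\ \sum_{k=2}^jQ_k+n\zeta/2+\sum_{k=1}^{j-1}X_k .
\]
The $X_k$ are martingale differences, and each coordinate of $X_k$ has variance at most $nK^{10}L_k/L$. By Chebyshev's inequality and \eqref{eq:scales}, the probability that the supply of some resource falls short of $\sum_kQ_k$ is at most
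\[
m\,\frac{2nK^{10}L_{j-1}/L}{(n\zeta/2)^2}\le\frac{8K^{29}L_{j-1}}{C_j}\le\frac1K .
\]
If a slot of level $j$ is still pending at the end of the cell, then the whole supply of its resource went to levels $2,\dots,j$ without meeting their demand. This requires such a shortfall.
\end{proof}

\begin{lemma}\label{l:upper}
Under $\T$, impatient customers have $\widehat W\le(1+O(\varepsilon))g_J(\mathbf 0)+O(\varepsilon)$.
\end{lemma}
\begin{proof}
Call the time outside long slots \emph{ordinary}. Let $\widehat W'$ be the weighted integral of the impatient sojourn times per unit of ordinary time. It is finite and at least $\widehat W$. By \eqref{eq:rec}, the expected cost of all blocks per unit of ordinary time is $g_J(\mathbf 0)$.

We use two simple facts. A customer whose clock has started stays for a further mean time of at most $\sigma_i$. Also, at any time $x$ that is not inside a slot, the set of ordinary arrival times whose customers are still present has mean measure at most
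\begin{equation}\label{eq:mass}
\int e^{-(x-s^+)/\sigma_i}\d s\le K^2+\sigma_i ,
\end{equation}
where the integral is over ordinary $s<x$. We first bound the ordinary time spent by customers who arrive in ordinary time.

\emph{Level 1.} The cost of a base block covers its own arrivals, except for the time spent after its last bin by customers who arrived during its bins. By \eqref{eq:mass}, this excess is at most $\sigma_i(K^2+\sigma_i)\le2\sigma_iL/K$.

\emph{Level $j\ge2$.} Condition on the levels $j$ and higher, and give every slot in every bundle its draw, whether it is executed or not. Suppose first that all bundles are executed. A customer who arrives in cell $k$ reaches cell $k'>k$ of the same block with probability at most $\prod_{k<l<k'}z_iq_{il}$. Hence the arrivals in a block spend at most $H_i+C_jL_j$ inside it. By \eqref{eq:mass} they spend at most $2\sigma_i^2$ after it.

To correct for unexecuted slots, consider the first cell after $k$ in which the customer's bundle has a successful draw. This cell is determined independently of the lower levels. By Lemma~\ref{l:complete} it is incomplete with probability at most $1/K$, and in that case the customer stays a further mean time of at most $\sigma_i$. By \eqref{eq:scales}, the total excess over $H_i$ is at most $4\sigma_iL_j/K$.

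\emph{Neglected queues.} Here the mean sojourn time is at most $s^+-s+\sigma_i$. As in Lemma~\ref{l:insert}, the average of $s^+-s$ is $O(\widehat W')$. By \eqref{eq:small}, these queues contribute $O(\varepsilon)(1+\widehat W')$.

It remains to count the pairs $(s,t)$ in \eqref{eq:pairs} that involve a long slot, for an arbitrary queue $i$. Pairs inside one long slot of length $\ell$ give at most its charge $\ell^2/2$. Arrivals in this slot spend at most $\sigma_i\ell$ ordinary time afterwards. Earlier ordinary arrivals spend at most $(K^2+\sigma_i)\min(\ell,\sigma_i)\le2\sigma_i\ell$ in it. Two long slots of lengths $\ell$ and $\ell'$ that are $n$ gates apart give at most $\frac12(\ell^2+\ell'^2)e^{-nL/\sigma_i}$. Since a gate holds only one slot, these last terms add up to at most $(\sigma_i/L)\sum\ell^2$. After weighting by $a_i$, the pairs that involve long slots thus exceed the charges by at most $(3A/K^2+A/L)\sum\ell^2$, which is $O(\varepsilon)$ times the charges.

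Altogether,
\[
\widehat W'\le(1+O(\varepsilon))g_J(\mathbf 0)+O(A/K)+O(\varepsilon)(1+\widehat W'),
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ptas}]
Lemmas~\ref{l:insert}, \ref{l:lower} and~\ref{l:upper}, together with \eqref{eq:net}, give
\[
W(\T^+)\le W^\circ+O(\varepsilon)\le(1+O(\varepsilon))\uW .
\]
We now check the running time. A minimiser in \eqref{eq:index} has $\ell^2\le\kappa_i(x)$, and $v_i^0$ provides an upper bound on $\kappa_i(x)$. So the indices require only polynomially many evaluations, and $\theta$ can be located by bisection. The numbers $\theta$, $\sigma_i$ and $L_J$ have logarithms of polynomial size. Only polynomially many menu slots have length at most $L_J$, and the multiplicities that fit into a block have polynomially many digits. There are therefore polynomially many relevant standard bundles, and polynomially many targets.

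The number of possible bin patterns of a base block is bounded in terms of $\varepsilon$, and the reserved bins can be filled in polynomially many ways. For each choice, the cheapest filling of the reserved pools is found by dynamic programming. We treat the queues one at a time, and the state records the rounded length used so far in each pool. This works because the cost is a sum over the queues. The integrand in \eqref{eq:pairs} is monotone in each variable, so a Riemann sum of mesh $1/K$ gives the cost within $O(L/K)$.

At level $j\ge2$, the same dynamic programme finds the cheapest bundles for each of the polynomially many sequences $(\bu_1,\dots,\bu_{M_j})$. After this, \eqref{eq:rec} is a linear programme of polynomial size. We round the costs per unit length, and the values of $g_j$, to multiples of $\varepsilon/N$. An error in $g_{j-1}$ is not amplified by \eqref{eq:rec}, and $J\le N+1$, so the total error is $O(\varepsilon)$. To generate the timetable, it suffices to store the optimal distributions, the current block of each level, and the numbers of pending slots.
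\end{proof}

\section{General switch-over times}\label{s:metric}
We now require consecutive slots at queues $i$ and $j$ to be separated by at least a travel time $\Delta(i,j)$. The rational numbers $\Delta(i,j)\ge0$ are symmetric, vanish for $i=j$, and satisfy the triangle inequality. The times $d_i>0$ now play the role of set-up times, and $\Delta=0$ is the previous model. We define $W^*$, $\uW$ and $W^\circ$ under this constraint. Lemmas~\ref{l:ref} and~\ref{l:count} hold with the same proofs.

\begin{theorem}\label{t:metric}
For deterministic metric travel times and arbitrary service-time distributions, under \eqref{eq:alpha}, one can compute in polynomial time a random timetable with mean sojourn time $O(\uW)$. The constant depends only on $\alpha$. The timetable consists of i.i.d.\ closed tours from one of the queues, separated by idle times.
\end{theorem}

Thus, up to a constant factor, one of the queues can always act as a central point. We shall use the algorithm of Bansal et al.~\cite{bbcm} for the orienteering problem. Given a finite metric space with rewards on its points, a root and a length bound, it finds in polynomial time a closed walk from the root that respects the bound and collects at least a third of the best possible reward. We use the fraction $1/4$, to allow for rounding of the rewards.

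\begin{proof}
\emph{Tours.} For $y=d_i,2d_i,4d_i,\dots$, put
\[
\pi_i(y)=\min\Bigl\{1,\ \max_{\ell\le y}\frac y\ell F_i(\ell-d_i)\Bigr\},
\]
with $\ell$ in the menu. We end this list at the first $y$ with $\pi_i(y)=1$, which is at most $8(d_i+v_i^0)$. Menu slots of total length at most $y$ include a successful one with probability at most $\pi_i(y)$. A \emph{stop} of length $y$ repeats the maximising slot $\lfloor y/\ell\rfloor$ times, and succeeds with probability at least $1-e^{-\pi_i(y)/2}\ge\pi_i(y)/3$.

Fix a root queue and a number $x>0$. A \emph{tour} $\omega$ is a closed walk from the root with at most one stop at each queue. Let $|\omega|$ be its duration and $P(\omega)=x|\omega|+|\omega|^2$. Let $\pi_i(\omega)$ be the value of $\pi_i$ at its stop at queue $i$, or zero if there is none. For rates $f_\omega\ge0$ put
\[
\gamma_i=\sum_\omega f_\omega\pi_i(\omega),\qquad U=\sum_i\frac{a_i}{\gamma_i},\qquad V=\sum_\omega f_\omega P(\omega).
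\]
The product $UV$ does not change when the rates are scaled. Scale them so that $V=x$, and let idle servers start tour $\omega$ at rate $f_\omega$. Then $\sum f_\omega|\omega|\le1$ and $\sum f_\omega|\omega|^2\le x$. An arriving customer waits on average at most $x/2$ for the current tour to end. By Wald's identity, he then stays on average at most $6/\gamma_i$. Therefore
\begin{equation}\label{eq:UV}
W\le6UV/x+x/2 .
\end{equation}

\emph{Good rates exist.} We show that, if $x\ge W^\circ$, then some root admits rates $f^*$ with $U^*=O(x)$ and $V^*=O(x)$. In a long reference timetable there is a time $s\le T/2$ with $\sum_ia_i\e[\min(S_i(s),T-s)]\le3x$. The set $Q$ of queues visited during $[s,s+6x]$ then has weight at least $1/2$ and diameter at most $6x$. Choose the root in $Q$.

Cut $[0,T]$ at the start of every slot of a queue in $Q$. Each piece consists of at most one such slot, followed by a period without visits to $Q$. If this period has length $t$, it contributes at least $t^2/4$ to $c(T)$. With \eqref{eq:block}, the squared lengths of the pieces therefore add up to $O(xT)$. Leave the first and the last piece alone, and merge the others from left to right, closing an interval when its length reaches $x$. This gives at most $T/x+3$ intervals, and their squared lengths still add up to $O(xT)$.

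Each interval other than the first and the last begins and ends at a queue of $Q$. If it has length $t$, we turn it into a tour of duration at most $2t+12x$. To do so, we join its ends to the root. We also replace its slots at each queue by the shortest stop that is at least as long as their total, or by the longest stop if there is none. Give each of these tours rate $1/T$. Then $V^*=O(x)$, and Lemma~\ref{l:count} gives
\[
T^2\le(2\gamma_i^*T+5)\bigl(2c_i(T)+O(xT)\bigr).
\]
For large $T$ it follows that $1/\gamma_i^*=O(c_i(T)/T+x)$, and so $U^*=O(x)$.

\emph{Finding good rates.} Given numbers $w_i\ge0$, let $Z(\omega)=\sum_iw_i\pi_i(\omega)$. We can maximise $Z(\omega)/P(\omega)$ within a factor of $16$, as follows. Attach to each queue $i$ a path that has a point at distance $y/2$ for each stop length $y$. Give this point the reward $w_i(\pi_i(y)-\pi_i(y/2))$, where $\pi_i(d_i/2)=0$. Maximising $Z$ under a bound on $|\omega|$ is then an orienteering problem. Trying all powers of two as bounds loses a further factor of at most $4$ in $P$.

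We now use a descent of Frank--Wolfe type~\cite{fw}. Start with one tour for each queue $i$, having $\pi_i=1$ and rate $1$. In each step, let
\[
I=\{i:a_i/\gamma_i\ge U/(2N)\},
\]
and put $w_i=a_i/\gamma_i^2$ for $i\in I$ and $w_i=0$ otherwise. Find a tour $\omega$ as above, and stop if $Z(\omega)/P(\omega)\le4U/V$.

Otherwise increase $f_\omega$ by a power of two, $t$, for which $\delta=tZ(\omega)/U$ lies in $[1/(4N),1/(2N)]$. For $i\in I$ this ensures that $t\pi_i(\omega)\le\gamma_i$. So $U$ falls by at least $tZ(\omega)/2=\delta U/2$, while $V$ rises by at most $\delta V/4$. The product $UV$ is multiplied by at most $1-1/(16N)$. It is always at least $x\min_id_i$, so the number of steps is polynomial.

When we stop, every tour satisfies $Z(\omega)\le64P(\omega)U/V$. Multiply this by $f^*_\omega$ and sum over $\omega$. By the Cauchy--Schwarz inequality,
\[
\frac{U^2}4\le\Bigl(\sum_{i\in I}\frac{a_i}{\gamma_i}\Bigr)^2\le U^*\sum_{i\in I}\frac{a_i\gamma_i^*}{\gamma_i^2}\le64\,U^*V^*\frac UV .
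\]
Hence $UV\le256\,U^*V^*=O(x^2)$.

The number $W^\circ$ lies between the value $\theta$ of Section~\ref{s:index} and twice the mean sojourn time of a cyclic timetable with visit times $v_i^0$. We try every root and polynomially many powers of two $x$, among them one in $[W^\circ,2W^\circ]$. The rates with the smallest bound \eqref{eq:UV} have the required property.
\end{proof}

\section{Dynamic control under heavy load}\label{s:dynamic}
A \emph{dynamic policy} may use the whole history of arrivals and departures to select the next queue and to end the current visit. We multiply all arrival rates by $n$, which leaves the mean sojourn time of a timetable unchanged. The mean sojourn time of a dynamic policy is defined through Little's law, as the lower limit of the time-average expected number of customers divided by $n\sum_i\lambda_i$.

\begin{theorem}\label{t:dynamic}
Fix a system as in Section~\ref{s:model} or Section~\ref{s:metric}, and let $W_n$ be the infimum of the mean sojourn time over all dynamic policies. Then $\liminf_{n\to\infty}W_n\ge\uW$. Consequently, the guarantees of Theorems~\ref{t:index}--\ref{t:metric} hold against all dynamic policies in the limit $n\to\infty$.
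\end{theorem}
\begin{proof}
Let $\delta>0$, and fix $T$ such that every timetable has $c(T)\ge(\uW-\delta)T$. Divide time into windows of length $T$. At most $k_0=\lceil T/\min_id_i\rceil+2$ visits to a queue meet a given window. Give each customer who joins queue $i$ in this window independent marks $B_1,\dots,B_{k_0}$ from $F_i$, and let $B_k$ be his service time in the $k$th of these visits. This does not change the law of the system.

Fix the visits and a time $t$ in the window. By \eqref{eq:lom}, the set of vectors $(s,B_1,\dots,B_{k_0})$ for which the customer is present at $t$ is a Boolean combination of a bounded number of half-spaces. As the visits and $t$ vary, these sets form a Vapnik--Chervonenkis class. The law of large numbers holds uniformly over such a class~\cite{vc}. So the number of marked arrivals in such a set, divided by $n$, converges to its mean in $L^1$, uniformly over the sets.

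In particular, this applies to the visits that the policy actually makes. Integrate over $t$ and sum over the queues. The expected time spent in the window by its own arrivals is then at least $n(\uW-\delta)T\sum_i\lambda_i-o(n)$. The error term is the same for all windows and all policies, and $\delta$ was arbitrary.
\end{proof}

Vlasiou and Yechiali~\cite{vy} found that queue-length information does not affect the tour that maximises the throughput per cycle. For a fixed system with a central point, Theorems~\ref{t:ptas} and~\ref{t:dynamic} give $W_n\to W^*$. So under heavy load this information does not reduce the mean sojourn time either, even when it may be used to choose the visit times. We have not treated random switch-over times. Nor do we know whether the running time in Theorem~\ref{t:ptas} can be made independent of $\alpha$, or whether the degree of the polynomial can be made independent of $\varepsilon$.

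\end{document}
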